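\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\T}{\mathbf{T}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Reconstructing pedigrees: the limits of spanning forest invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thatte showed that, under a recombination-mutation model with small
crossover probability, the distribution of extant sequences determines
certain counts of spanning forest sequences in a pedigree of given size.
He asked for a converse, and for the sequence length needed to detect a
difference in these counts. We show that the converse is false: two
diploid pedigrees of depth four agree on all the counts covered by his
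theorem, yet have different distributions. We then consider pedigrees
with $n$ extant sequences and depth $d$ whose counts differ on a sequence
of at most $m$ forests, where $d\ge54$ and $m\le 2^{d/2}$. In the worst
case, the genetic length needed to distinguish two such pedigrees with
error probability $\epsilon\le1/4$ is
$2^{\Theta(d(n+m))}\log(1/\epsilon)$. The lower bound holds for all
crossover probabilities below $1/2$, and the upper bound for sufficiently
small ones.
\end{abstract}

\section{Introduction}

A pedigree records who descends from whom in a population. To infer it
from the sequences of living individuals, one needs to know which of its
features govern the distribution of those sequences, and how much
sequence it takes to see those features. This paper gives examples that
limit the possible answers to both questions. We first recall the work on
which they bear.

\medskip
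\noindent{\em Results of Thatte.}
At each site, the ancestry of the extant sequences is described by a
spanning forest of the pedigree, and the data at that site depend only on
the genealogy contained in this forest. Let $\T=(T_1,\ldots,T_m)$ be a
sequence of genealogies in which consecutive terms are nonisomorphic. We
call such a sequence {\em proper}. Let $N(\T:P)$ count the sequences of
spanning forests of $P$ that have these genealogies and in which
consecutive forests differ by a single recombination. The main theorem of
\cite{thatte13} (Theorem~5.13 there) concerns two pedigrees with equally
many arcs. If they give the same distribution under Model RM, and the
crossover probability is small enough, then they agree on $N(\T:\cdot)$.

Section~6 of that paper asks for a converse, which would reduce
identifiability to a combinatorial problem about these invariants. It
also asks how many sites make the likelihood of the true pedigree much
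larger than that of every pedigree with a different invariant, and
suggests the order $m\log(1/\epsilon)$. The dependence of the implied
constant on the pedigree is left unspecified.

\medskip
\noindent{\em Results on non-identifiability.}
Donnelly \cite{donnelly83} and Kirkpatrick \cite{kirkpatrick12} found
nonisomorphic pedigrees with equal likelihoods in models without
mutation. Examples of that kind do not address the converse, which
requires pedigrees that the data can separate but the invariants cannot.

\medskip
\noindent{\em Results on sequence length.}
For $d$ generations of constant size $n$, a counting argument of Steel
and Hein \cite{sh06}, sharpened in \cite{thatte08}, gives a lower bound
of order $d\log n$ on the number of segregating sites. Kim, Mossel,
Ramnarayan and Turner \cite{kmrt20} recover most of a random pedigree
from logarithmically many independent blocks, assuming large families, a
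very large alphabet and no mutation. We know of no earlier lower bound
that is superpolynomial in $n$ for distinguishable pedigrees of bounded
depth.

\medskip
We now state our results; definitions are in Section~\ref{sec-prelim}.
Throughout, the alphabet has $|\Sigma|\ge2$ symbols, the substitution
probability satisfies $0<\mu<1/|\Sigma|$, and the crossover probability
satisfies $0<p<1/2$.

\begin{thm}\label{thm-converse}
There are two diploid discrete generation pedigrees of order $2$ and
depth $4$, each with $60$ arcs, that agree on $N(\T:\cdot)$ for every
proper $\T$, but give different distributions on four consecutive sites
for all $\Sigma$, $\mu$ and $p$. For every $q\ge1$ there are $2^q$
diploid pedigrees of order $2$ with $64q+4$ arcs (without discrete
generations), any two of which agree and differ in the same way.
\end{thm}

Put $\tau=\tau(p):=-\frac12\ln(1-2p)$. Then $\tau L$ is the genetic
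length of $L$ sites, and $\tau\sim p$ as $p\to0$. Call two pedigrees on
the same extant set {\em $m$-separated} if they have equally many arcs
and disagree on $N(\T:\cdot)$ for some proper $\T$ of length at most $m$.

\begin{thm}\label{thm-length}
Let $n\ge2$, $d\ge54$ and $1\le m\le2^{d/2}$.
\begin{enumerate}
\item[(a)] There are $m$-separated discrete generation pedigrees $P$ and
$Q$ of order $n$ and depth $d$, diploid if $n$ is even, in which no
vertex has more than two children, with the following property. For all
$\Sigma,\mu,p$ and $\epsilon\in(0,1/4]$, every test between $P$ and $Q$
on $L$ sites with both error probabilities at most $\epsilon$ satisfies
\[
\tau L\ \ge\ \tfrac14\,2^{d(n+m)/96}\ln(1/\epsilon).
\]
\item[(b)] There are an absolute constant $c$ and a number
$p_0=p_0(n,d,m,\Sigma,\mu)>0$ with the following property. Let $p<p_0$,
$\epsilon\in(0,1/4]$ and
\[
\tau L\ \ge\ 2^{cd(n+m)}\ln(1/\epsilon).
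\]
Let $L$ sites evolve on any pedigree $P$ of order $n$ and depth at most
$d$. With probability at least $1-\epsilon$, the likelihood of $P$ is at
least $1/\epsilon$ times that of every pedigree of depth at most $d$ that
is $m$-separated from $P$.
\end{enumerate}
\end{thm}

Thus the suggested factor $\log(1/\epsilon)$ is correct, but the
remaining factor is exponential in both $m$ and $n$. At a fixed depth,
exponentially many sites in $n$ may be needed even when a single
genealogy separates the pedigrees. With only two extant sequences, the
length needed may be doubly exponential in the depth.

The examples are built from cells with a twofold symmetry, joined with or
without a twist. This is the device of Cai, F\"urer and Immerman
\cite{cfi92}, and exchanges of subtrees were used for pedigrees in
\cite{thatte08}. The coupling in the lower bound flips clusters, as in
\cite{sw87}, and is in the spirit of the percolation bounds on
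information in \cite{ab20,pw20}.

Section~\ref{sec-prelim} describes the model and the cells.
Section~\ref{sec-converse} proves Theorem~\ref{thm-converse}, and shows
that two natural enlargements of the family of invariants do determine
the distribution. Section~\ref{sec-length} proves
Theorem~\ref{thm-length}. The last section treats a related conjecture on
subpedigrees and lists open questions.

\section{Pedigrees, Model RM and cells}\label{sec-prelim}

The first three definitions follow \cite{thatte13}.

\begin{defn}[{\bf Pedigrees}]
A {\em pedigree} is a finite directed acyclic graph in which every vertex
has two parents or none. Parentless vertices are {\em founders}. The
childless vertices form the {\em extant} set $X$, and $|X|$ is the
{\em order}. The {\em depth} is the largest number of arcs in a directed
path. Isomorphisms must fix $X$ pointwise. A pedigree has {\em discrete
generations} if all paths from founders to extant vertices have the same
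length. It is {\em diploid} if its vertices are paired, extant with
extant and founder with founder, so that paired vertices have no common
parent, and non-extant vertices are paired exactly when they have a
common child.
\end{defn}

\begin{defn}[{\bf Forests and walks}]
A {\em spanning forest} $G$ is a choice of one parent at each
non-founder. If there are $2e$ arcs, the spanning forests are the
vertices of an $e$-dimensional hypercube. Following the choices from
$x\in X$ to a founder gives the {\em lineage} of $x$. The {\em genealogy}
(or undirected $X$-forest) $T_u(G)$ is obtained from the union of the
lineages by deleting, in each component, everything above the most recent
common ancestor of its extant vertices, and forgetting directions.

A {\em walk} is a sequence $G_1,\ldots,G_m$ in which each step changes
exactly one choice. It has {\em type} $\T$ if $T_u(G_i)\cong T_i$ for all
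$i$, and it is {\em proper} if its type is proper. We write $N(\T:P)$ for
the number of walks of type $\T$. This is the number
$n(\mathbf{G}>\T:P)$ of \cite{thatte13}.
\end{defn}

\begin{defn}[{\bf Model RM}]
Sites $1,\ldots,L$ carry spanning forests $G_1,\ldots,G_L$. The forest
$G_1$ is uniform, and between consecutive sites each choice changes
independently with probability $p$. Given the forests, the sites are
independent. At each site the founders receive independent uniform
symbols from $\Sigma$. Every other vertex copies its chosen parent,
except that each of the other symbols is substituted with probability
$\mu$. We observe the {\em alignment}, that is, the sequences at $X$.
\end{defn}

Given $G_i$, the distribution of the $i$-th column of the alignment
depends only on the isomorphism class of $T_u(G_i)$. Nonisomorphic
genealogies give different column distributions
\cite[Theorem~5.1]{thatte13}.

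\begin{defn}[{\bf Cells and links}]
A {\em cell} consists of one or two {\em ports}, two {\em sides}
$a_+,a_-$, two {\em left ends} $u_+,u_-$ and two {\em right ends}
$v_+,v_-$. Each port has parents $a_+$ and $a_-$. The side $a_\sigma$ has
parents $u_\sigma$ and $v_\sigma$. Each end has an ordered pair of
founders as its parents. Only ports have children outside the cell.

A {\em link} from a cell $C$ to a disjoint cell $C'$ carries a partial
matching $M\subseteq\{+,-\}^2$. For each $(\sigma,\sigma')\in M$, the end
$v_\sigma$ of $C$ and the end $u_{\sigma'}$ of $C'$ have the same ordered
pair of parents. These parents are the {\em founders of the link}. The
parents of an end have no children other than those just described. We
identify $\pm$ with $\pm1$ and put $M_b:=\{(+,b),(-,-b)\}$.
\end{defn}

Record the choice at a port as $+$ or $-$, at a side as left or right,
and at an end as first or second. Two pedigrees $P$ and $Q$ that differ
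only in the matchings on their links then have the same hypercube of
spanning forests.

To {\em swap} a cell is to reverse the choices at its ports and exchange
the choices at $a_+,u_+,v_+$ with those at $a_-,u_-,v_-$. For a set $J$
of cells, let $\phi_J$ swap every cell in $J$. This is an involutive
automorphism of the hypercube. We say that $J$ {\em aligns} a link if its
matching in $Q$ is obtained from its matching in $P$ by negating the
coordinates that belong to cells in $J$.

\begin{rem}\label{rem-swap}
A swap moves a lineage to the opposite side of the cell, and preserves
its later choices of left or right and first or second. Compare $G$ in
$P$ with $\phi_J(G)$ in $Q$. Two lineages that enter the same cell merge
after the same number of steps in both, or in neither. Two lineages that
enter the two cells of an aligned link reach a common founder in both, or
in neither.
\end{rem}

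\section{The invariants do not determine the distribution}
\label{sec-converse}

\subsection{Proper walks on two trees}

In this subsection $X=\{1,2\}$, and each ancestor of $x\in X$ is joined
to $x$ by exactly one path. So $x$ and its ancestors form a binary tree
$B_x$. We assume that every cell has one port, that each link joins a
cell of $B_1$ to a cell of $B_2$, and that no two links join the same
cells. We also assume that the common vertices of $B_1$ and $B_2$ are
exactly the founders of the links. We call this a {\em two-tree
pedigree}.

A spanning forest is {\em joined at $y$} if both lineages terminate at
the founder $y$. Its genealogy is then a path. Otherwise it is
{\em unjoined}, and its genealogy is two isolated vertices. A walk
{\em uses} a link if one of its forests is joined at a founder of that
link. A founder is {\em above} a cell if it is a parent of an end of that
cell.

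The next lemma says that a proper walk cannot alter a cell while the
lineages are elsewhere.

\begin{lemma}\label{lem-frozen}
In a proper walk on a two-tree pedigree, joined and unjoined forests
alternate, and each step changes the founder of exactly one lineage. Let
$H_1,H_2,\ldots$ be the joined forests of the walk, joined at
$y_1,y_2,\ldots$.
\begin{enumerate}
\item[(a)] If $y_i=y_{i+1}$, then $H_i=H_{i+1}$. Otherwise $H_{i+1}$ is
obtained from $H_i$ by changing one choice in each tree, at the vertex
where the paths to $y_i$ and $y_{i+1}$ part.
\item[(b)] Let $j>i+1$. If $y_i$ and $y_j$ are above a cell $C$, and none
of $y_{i+1},\ldots,y_{j-1}$ is, then $y_i=y_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
A change at a vertex on neither lineage preserves the genealogy, so it
cannot occur. A change at a vertex on one lineage gives a path that parts
from the old one at that vertex, and leaves the other lineage alone.
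Hence a joined forest is followed by an unjoined one. Two unjoined
forests cannot be consecutive, since their genealogies are isomorphic.

If $y_i=y_{i+1}$, the second step after $H_i$ must restore the founder
that the first step changed, so both steps occur at the same vertex. If
$y_i\ne y_{i+1}$, both lineages must move, and each moves once. This
proves (a).

In (b), each transition between $H_i$ and $H_j$ involves a founder that
is not above $C$. The two paths of that transition therefore do not part
inside $C$. By (a), $H_i$ and $H_j$ make the same choices in $C$, and
these choices lead from its port to the same founder.
\end{proof}

\begin{lemma}\label{lem-bijection}
Let $P$ and $Q$ be two-tree pedigrees that differ only in their
matchings. Let $S$ be a nonempty set of links, all aligned by one set $J$
of cells. For every proper $\T$, the number of walks of type $\T$ whose
set of used links is $S$ is the same in $P$ and $Q$.
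\end{lemma}

\begin{proof}
Apply $\phi_J$ to each forest of such a walk in $P$. By
Remark~\ref{rem-swap}, a joined forest is sent to a forest of $Q$ joined
at the same link, with an isomorphic genealogy. Each unjoined forest of
the walk is adjacent to a joined one by a step that changes the founder
of one lineage. The map $\phi_J$ preserves this property of a step, so
the image is unjoined. The image walk thus has the same type and uses the
same links. The same argument applies from $Q$ to $P$, and $\phi_J$ is an
involution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-converse}}

\noindent{\em The pedigrees.}
A {\em ring of sign $b$} has four one-port cells $C_0,\ldots,C_3$ and a
link from $C_j$ to $C_{j+1}$ for each $j$ modulo $4$. Three links carry
$M_+$ and the fourth carries $M_b$. The ring has two more vertices:
$w_1$, whose parents are the ports of $C_0$ and $C_2$, and $w_2$, whose
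parents are the ports of $C_1$ and $C_3$. It has $2+4+8+16=30$
non-founders. Taking $w_1$ and $w_2$ as the extant vertices gives the two
pedigrees of depth $4$, one for each sign.

For the larger family, take $q$ disjoint rings with signs
$b_1,\ldots,b_q$. For each $x\in\{1,2\}$ add vertices
$x=s_{x,0},s_{x,1},\ldots,s_{x,q}$. The parents of $s_{x,i-1}$ are
$s_{x,i}$ and the vertex $w_x$ of the $i$-th ring. The parents of
$s_{x,q}$ are two new founders. There are $32q+2$ non-founders.

All these are two-tree pedigrees. Pairing $1$ with $2$, and the two
parents of each vertex with each other, makes them diploid.

\medskip
\noindent{\em The invariants agree.}
We claim that no proper walk uses all four links of a ring. Suppose one
does. Among the four, take the link whose first use comes last, say at
$H_j$, and let $C$ and $C'$ be its cells. The two neighbouring links have
already been used, so each of $C$ and $C'$ has an earlier $y_i$ above it.
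The founder $y_{j-1}$ does not belong to our link, so it is not above
both cells. Suppose it is not above $C$. Let $i<j-1$ be the last index
before $j$ for which $y_i$ is above $C$. Lemma~\ref{lem-frozen}(b) gives
$y_i=y_j$, although the link was first used at $H_j$. This proves the
claim.

Now compare two choices of signs. Any three links of a ring form a path,
and swapping one cell of a link exchanges $M_+$ with $M_-$. Deciding the
swaps in order along the path, we can align all three links. By the claim
and Lemma~\ref{lem-bijection}, the two pedigrees have equally many walks
of each proper type that contains a path. The only other proper type is a
single unjoined genealogy. Its count is $2^e$ minus the number of joined
forests, so it agrees as well.

\medskip
\noindent{\em The distributions differ.}
Put $\lambda:=1-|\Sigma|\mu$ and $\theta:=1-2p$; both lie in $(0,1)$. Let
$Y_t$ be $1$ if the two extant sequences agree at site $t$, and
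$-1/(|\Sigma|-1)$ otherwise. Given $G_t$, the mean of $Y_t$ is
$\lambda^\ell$ if the genealogy is a path with $\ell$ edges, and $0$ if
$G_t$ is unjoined. Therefore
\begin{equation}\label{eq-moment}
\mathbb{E}(Y_1Y_2Y_3Y_4)=\sum_{y_1,\ldots,y_4}
\Pr\{G_t\text{ is joined at }y_t\text{ for }1\le t\le4\}\,
\lambda^{\ell(y_1)+\cdots+\ell(y_4)},
\end{equation}
where $\ell(y)$ is the length of the path through $y$.

Group the terms by the sequence of links to which the $y_t$ belong. If
these are not the four links of one ring, they can be aligned. Since
$\phi_J$ preserves the law of $(G_1,\ldots,G_4)$, the sum of such a group
does not depend on the signs.

Consider instead an ordering of the four links of a ring of sign $b$. The
cell $C_j$ is visited at two sites, say $\gamma_j$ apart, once through a
left end and once through a right end. Suppose the two prescribed
founders are reached through sides $\sigma$ and $\sigma'$. The
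probability that the cell makes the required choices is
\[
\frac{1+\theta^{\gamma_j}}4\cdot\frac{1-\theta^{\gamma_j}}4\cdot\frac14
\quad\text{if }\sigma=\sigma',\qquad
\frac{1-\theta^{\gamma_j}}4\cdot\frac14\cdot\frac14
\quad\text{if }\sigma\ne\sigma'.
\]
The three factors come from the port, the sides and the ends. Write this
probability as $\alpha_j+\beta_j\sigma\sigma'$, where
$\beta_j=\theta^{\gamma_j}(1-\theta^{\gamma_j})/128>0$. Multiplying over
the cells and summing over the four founders of each link gives
\[
2^8(\alpha_0\alpha_1\alpha_2\alpha_3+b\,\beta_0\beta_1\beta_2\beta_3).
\]
The choices at $w_1,w_2$ and the power of $\lambda$ contribute a positive
factor that does not depend on $b$. For a single ring, \eqref{eq-moment}
therefore equals $D_0+Db$, where $D>0$ and neither $D_0$ nor $D$ depends
on $b$. This distinguishes the two pedigrees of depth $4$.

In the larger family, reaching the $i$-th ring at all four sites requires
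$2i$ further vertices to hold a prescribed choice at those sites. It also
adds $2i$ edges to each of the four paths. Hence \eqref{eq-moment} is a
constant plus
\[
D\sum_{i=1}^q b_i\xi^i,\qquad
\xi:=\lambda^8\left(\frac{(1-p)^3}{2}\right)^2\in(0,1/4).
\]
Since $\xi^i>\sum_{j>i}\xi^j$, different sign vectors give different
values. \qed

\subsection{Two families that do determine the distribution}

The counts in Thatte's theorem are restricted in two ways: the genealogy
must change at each step, and each step is one recombination.
Theorem~\ref{thm-converse} needs both restrictions. Removing the second
was suggested in \cite[Section~6]{thatte13}.

\begin{prop}\label{prop-complete}
Let $P$ and $Q$ have $2e$ arcs each. They give the same distribution for
all $L,\Sigma,\mu,p$ if either of the following holds.
\begin{enumerate}
\item[(i)] They agree on $N(\T:\cdot)$ for all $\T$, proper or not.
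\item[(ii)] For all proper $\T$ and all $k_1,\ldots,k_{m-1}$, they have
equally many sequences $G_1,\ldots,G_m$ with $T_u(G_i)\cong T_i$ in which
$G_i$ and $G_{i+1}$ differ in exactly $k_i$ choices.
\end{enumerate}
\end{prop}

\begin{proof}
Let $A$ be the adjacency matrix of the hypercube. Its distance matrices
span the algebra of polynomials in $A$, with conversion coefficients that
depend only on $e$. The transition matrix of Model RM lies in this
algebra. Let $\Pi_T$ be the diagonal projection onto the forests with
genealogy $T$. It suffices to show that $P$ and $Q$ agree on
\[
\mathbf{1}^{\top}\Pi_{T_1}f_1(A)\Pi_{T_2}\cdots f_{m-1}(A)\Pi_{T_m}\mathbf{1}
\]
for all $\T$ and all polynomials $f_i$.

Under (i), expand the polynomials and insert $I=\sum_T\Pi_T$ between
consecutive factors $A$. Under (ii), these numbers agree for proper $\T$.
For any other $\T$, let $i$ be the first index with $T_i\cong T_{i+1}$,
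and substitute $\Pi_{T_{i+1}}=I-\sum_{T\not\cong T_i}\Pi_T$. The term $I$
gives a shorter sequence (use $A\mathbf{1}=e\mathbf{1}$ if $i+1=m$). In
the other terms the first repetition, if any, comes later. Induction on
$m$, and then on $m-i$, completes the proof.
\end{proof}

\section{Sequence length}\label{sec-length}

\subsection{A sketch of the lower bound}

We arrange cells in a chain and introduce a twist. Swaps can move the
twist to any link, so it is visible only to observations that connect one
end of the chain to the other. Observations at different sites can
cooperate in this, because a cell remembers its choices over a short
stretch of sequence. We therefore put a long line of descent below each
port, which makes visits to the cells rare. In the grid of cells and
sequence positions, the visits then form small clusters. Unless a cluster
crosses the whole chain, the twist can be removed from each cluster
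separately.

\subsection{A coupling}

A {\em tail of length $k$} below a port $z$ is a sequence
$t_1,\ldots,t_k$ of vertices outside the cells such that $t_i$ is the
only child of $t_{i+1}$, where $t_{k+1}:=z$. It is {\em open} if every
$t_i$ chooses $t_{i+1}$. In our examples no extant vertex lies on a tail
except possibly $t_1$, and a lineage can reach $z$ only if the tail is
open.

\begin{lemma}\label{lem-coupling}
Let $P$ and $Q$ have cells $C_0,\ldots,C_r$, where $r\ge1$, and links
$1,\ldots,r$, where link $j$ goes from $C_{j-1}$ to $C_j$. Suppose that
the ports have disjoint tails of length $k\ge24$, that $P$ and $Q$ differ
only in the matching on link $r$, and that some set $J$ of cells aligns
links $2,\ldots,r$. Then alignments of length $L$ on $P$ and $Q$ can be
coupled so as to be equal with probability at least
\[
\exp\bigl(-2^{-k(r+1)/8}(1+\tau L)\bigr).
\]
\end{lemma}

\begin{proof}
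We use the continuous form of the crossover process, as in
\cite{donnelly83}. Give each non-founder an independent Poisson process
of {\em marks} of rate $2$ on the real line. Each mark carries an
independent uniform choice, which stays in force until the next mark.
Each choice thus changes at rate $1$. Reading the choices at positions
$0,\tau,\ldots,(L-1)\tau$ gives the forests of Model RM, because
$(1-\exp(-2\tau))/2=p$.

\medskip
\noindent{\em Good and bad boxes.}
Let $I_t:=[tk,(t+1)k)$ and $t_0:=\lfloor\tau L/k\rfloor+1$. For
$0\le j\le r$ and $0\le t<t_0$, the {\em box} $(j,t)$ consists of the
marks of the vertices of $C_j$ in $I_t$. We call $j$ its {\em row}. The
box is {\em refreshed} if every vertex of $C_j$ has a mark in it. It is
{\em good} if
\begin{itemize}
\item it is refreshed,
\item every vertex on a tail of $C_j$ has a mark in $I_{t-1}$, and
\item no tail of $C_j$ is open anywhere in $I_t$.
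\end{itemize}
Otherwise it is {\em bad}. Goodness depends only on the marks of $C_j$
and its tails in $I_{t-1}\cup I_t$. So boxes whose values of $t$ have the
same parity are good or bad independently.

A tail is open at the start of $I_t$ with probability $2^{-k}$. It opens
at mean rate $k2^{-k}$, so it is open somewhere in $I_t$ with probability
at most $(1+k^2)2^{-k}$. A cell has at most eight vertices and two tails.
Hence a box is bad with probability at most
\[
(8+2k)\exp(-2k)+2(1+k^2)2^{-k}\le(2k^2+2k+10)2^{-k}\le2^{-k/2}.
\]

\noindent{\em Crossings are rare.}
A {\em cluster} is a component of the set of bad boxes under nearest
neighbour adjacency. It is a {\em crossing} if it meets rows $0$ and $r$.
Put $R:=r+1$. Let $E_t$ be the event that a self-avoiding path of $R$ bad
boxes starts at $(0,t)$. If there is a crossing, some $E_t$ occurs. There
are at most $3^{R-1}$ candidate paths from $(0,t)$, and each has at least
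$R/2$ boxes of one parity. Since $2^{-k/8}\le1/8$,
\[
\Pr\{E_t\}\le3^{R-1}2^{-kR/4}\le\eta:=\tfrac14\,2^{-kR/8}.
\]
The event $E_t$ depends only on the marks in
$I_{t-R},\ldots,I_{t+R-1}$. It is therefore independent of the family of
all $E_{t'}$ with $|t'-t|\ge2R$.

We use the following form of the local lemma \cite[Lemma~5.1.1]{as16}.
Suppose that each of $t_0$ events is independent of a family consisting
of all but at most $\Delta$ of the others, and has probability at most
$x(1-x)^\Delta$, where $0\le x<1$. Then none occurs with probability at
least $(1-x)^{t_0}$. We may take $x=2\eta$ and $\Delta=4R$, since
$(1-2\eta)^{4R}\ge1-2R\,8^{-R}\ge1/2$. Thus
\begin{equation}\label{eq-nocross}
\Pr\{\text{no crossing}\}\ge(1-2\eta)^{t_0}\ge\exp(-4\eta(1+\tau L)).
\end{equation}

\noindent{\em Swapping clusters.}
Regard all the marks of $C_j$ at negative positions as one more box
$(j,-1)$. It is almost surely refreshed, and we declare it good.
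Condition on the marks outside the cells and on which boxes are
refreshed. This determines the clusters. The boxes remain independent,
and the law of each is invariant under the swap of its cell, acting on
marks in the evident way.

For a cluster $K$, put
$\widehat K:=K\cup\{(j,t-1):(j,t)\in K\}$. The added boxes are good, and
the sets $\widehat K$ are disjoint. If $(j,t)\in K$, the choices of $C_j$
throughout $I_t$ are determined by boxes of $\widehat K$, because every
maximal run of bad boxes in a row is preceded by a refreshed box.

Use the original marks for $P$. To obtain the marks for $Q$, take each
cluster $K$ that misses row $0$, and swap those boxes of $\widehat K$
whose cells belong to $J$. This preserves the conditional law, so it
defines a coupling.

Suppose there is no crossing, and consider a site in $I_t$. Until they
enter a cell, the lineages are identical in $P$ and $Q$. They enter only
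cells $C_j$ for which $(j,t)$ is bad. In each such cell the choices have
been either swapped or left alone, so lineages in the same cell merge in
the same way.

Lineages in different cells can meet only at a founder of a link between
those cells. The two boxes then lie in one cluster $K$. If $K$ misses row
$0$, this is not link $1$, so it is aligned by $J$ and
Remark~\ref{rem-swap} applies. If $K$ meets row $0$, it misses row $r$.
The link is then the same in $P$ and $Q$, and no choices in its two cells
were altered.

The two genealogies are therefore isomorphic at every site, and the
columns can be coupled to be equal. The lemma follows from
\eqref{eq-nocross}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-length}(a)}

For $r\ge2$, a {\em chain of sign $b$} has cells $C_0,\ldots,C_r$. Link
$1$ carries $\{(+,+)\}$, links $2,\ldots,r-1$ carry $M_+$, and link $r$
carries $\{(b,+)\}$. Between the two signs, the set
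\[
J_i:=\{C_i,\ldots,C_{r-1}\}\qquad(1\le i\le r)
\]
aligns every link other than link $i$; here $J_r$ is empty. In
particular, $J_1$ serves as $J$ in Lemma~\ref{lem-coupling}.

We give three constructions, each with the founders of the cells at
distance $d$ from $X$. Each is completed as follows. Add unrelated extant
vertices until the order is $n$. Then, as long as a vertex at distance
less than $d$ from $X$ lacks a parent, give it a new parent with no other
child. The result has discrete generations and depth $d$, and no vertex
has more than two children. For even $n$ it is diploid: pair the two
parents of each vertex, and pair the extant vertices arbitrarily.

The choices at an unrelated extant vertex and its ancestors never affect
the genealogy, so no proper walk changes them. Such a vertex multiplies
the counts of both pedigrees by the same power of $2$, and we omit it
when counting.

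\medskip
\noindent{\em Case 1: $n\ge\max(m,4)$.}
Take chains of the two signs with $r=\lfloor n/2\rfloor$. Give $C_0$ and
$C_r$ one port each, and the other cells two. Attach tails of length
$k=d-3$, whose lowest vertices are extant. Name these vertices
$x_0,\ldots,x_{r-1}$ and $x'_1,\ldots,x'_r$, where the subscript gives
the cell. Let $T$ consist of $r$ disjoint paths with $2d$ edges, the
$j$-th joining $x_{j-1}$ to $x'_j$.

A forest has genealogy $T$ exactly when the lineages of $x_{j-1}$ and
$x'_j$ meet at a founder of link $j$ for every $j$, and the lineages of
$x_j$ and $x'_j$ use opposite sides of $C_j$ for $0<j<r$. Link $1$ forces
$x'_1$ to use side $+$. By induction, $x_j$ must use side $(-1)^j$. Link
$r$ forces $x_{r-1}$ to use side $b$. So such a forest exists if and only
if $b=(-1)^{r-1}$, and the two pedigrees are $1$-separated.

\medskip
\noindent{\em Case 2: $m\ge\max(n,4)$.}
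Take chains of the two signs with $r=\lfloor(m+1)/2\rfloor$ and one port
in each cell. Put $s:=\lfloor d/2\rfloor$ and attach tails of length
$k=d-s-3$. Give each of the extant vertices $1$ and $2$ a complete binary
tree of ancestors of height $s$, drawn in the plane. Identify the lowest
vertices of the tails of $C_0,C_2,\ldots$ with distinct leaves of the
first tree, from left to right. Do the same with $C_1,C_3,\ldots$ and the
second tree. There are enough leaves, since $(r+2)/2\le2m/3\le2^s$. After
completion these are two-tree pedigrees, apart from the unrelated
vertices.

Let $\T$ have length $2r-1\le m$ and alternate between the path with $2d$
edges and the unjoined genealogy, starting with the path. By
Lemma~\ref{lem-bijection} and the sets $J_i$, the walks of type $\T$ that
omit some link are equally numerous for the two signs.

Every other walk of type $\T$ uses each link exactly once. By
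Lemma~\ref{lem-frozen}(b), applied to $C_j$, links $j$ and $j+1$ are used
consecutively. The order is thus $1,\ldots,r$ or its reverse. Reversal of
walks shows that the two orders contribute equally, so we count the
first.

Fix a founder $y_j$ of each link $j$. Let $u$ be the number of
non-founders on the $2r$ paths from $1$ and $2$ to $y_1,\ldots,y_r$. By
the left to right arrangement, the indices $j$ of the paths through any
one of these vertices form an interval. By Lemma~\ref{lem-frozen}(a), the
choice at this vertex changes exactly when two consecutive paths part
there. It follows that $H_1$ leads to forests joined at $y_1,\ldots,y_r$
if and only if each of the $u$ vertices initially makes the choice
required by the first path through it. The two changes between $H_j$ and
$H_{j+1}$ can be made in either order, and the intermediate forest is
unjoined. This gives $2^{r-1}2^{e-u}$ walks.

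Now $u$ is a constant, independent of $b$ and of the $y_j$, plus the
number of cells $C_j$ with $0<j<r$ in which $y_j$ and $y_{j+1}$ are
reached through different sides. Each pair in a matching provides two
founders. Summing over the founders therefore gives a positive constant,
independent of $b$, times
\[
\left[\begin{pmatrix}2&1\\1&2\end{pmatrix}^{r-1}\right]_{+,\,b}
=\frac{3^{r-1}+b}{2}.
\]
Hence the two pedigrees are $m$-separated.

\medskip
\noindent{\em Case 3: $n,m\le3$.}
Use the trees and tails of Case~2 with two cells, so that $r=1$. Let the
link carry $\{(+,+)\}$ in $P$ and the empty matching in $Q$. Only $P$ has
a joined forest, so the pedigrees are $1$-separated. The condition on $J$
in Lemma~\ref{lem-coupling} is vacuous.

\medskip
In all three cases $k\ge24$, $k\ge d/3$ and $r+1\ge\max(n,m)/2$. Hence
$k(r+1)/8\ge d(n+m)/96$. When the coupled alignments are equal, a test is
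wrong for one of the two pedigrees. Its two error probabilities therefore
sum to at least the probability in Lemma~\ref{lem-coupling}, which gives
\[
1+\tau L\ge2^{d(n+m)/96}\ln\frac1{2\epsilon}.
\]
The right side is at least $2^{162/96}\ln2>2$, so $\tau L$ is at least
half of it. Finally, $\ln(1/(2\epsilon))\ge\frac12\ln(1/\epsilon)$ for
$\epsilon\le1/4$. \qed

\begin{rem}
In Case~2, a proper walk with fewer than $2r-1$ forests omits a link. So
the shortest proper sequence that separates the two pedigrees has length
exactly $2r-1$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm-length}(b)}

As in \cite{thatte13}, we read genealogies from stretches without
recombination. The additional ingredients are a divisibility property of
the counts and an inequality for polynomials.

A pedigree of order $n$ and depth at most $d$ has $e\le n2^d$
non-founders and at most $V:=n2^{d+1}$ vertices. There are at most
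$V^{3V}$ such pedigrees up to isomorphism. Fix two of them, $P$ and $Q$,
with $2e$ arcs each, that disagree on a proper $\T$ of length $l\le m$.
Put $\delta:=2^{-10d(n+m)}$.

\medskip
\noindent{\em The normalised counts differ by at least $2^{-d(n+m)}$.}
Fix the sequence of $l-1$ vertices at which a walk changes its choices,
and let $G_1$ be uniform. We can find all the genealogies of the walk by
reading choices of $G_1$ adaptively. The lineages in $G_1$ take at most
$nd$ readings. Each step takes at most $d$ more, since only the path
upwards from the changed vertex is new. The probability that the walk has
type $\T$ is thus an integer multiple of $2^{-d(n+m)}$. Summing over the
sequences of vertices shows the same for $N(\T:P)/2^e$, and likewise for
$Q$.

\medskip
\noindent{\em A spacing at which the difference is large.}
Consider the probability that $l$ consecutive sites have genealogies
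$T_1,\ldots,T_l$ when the crossover probability is $z$. Let $h(z)$ be its
value for $P$ minus its value for $Q$. This is a polynomial of degree at
most $em$. Since $\T$ is proper, every step requires a recombination. The
coefficient of $z^{l-1}$ is therefore $(N(\T:P)-N(\T:Q))/2^e$.

Markov's inequality \cite{be95} states that a real polynomial $f$ of
degree at most $\Delta$ satisfies $\max|f'|\le8\Delta^2\max|f|$ on
$[0,1/4]$. Applying it $l-1$ times gives
\[
\max_{[0,1/4]}|h|\ge2^{-d(n+m)}(8e^2m^2)^{-m}\ge\delta.
\]
The last step uses $e\le n2^d$, $m\le2^d$ and $n^m\le m^m2^n$. Either $h$
is constant (when $l=1$) or $h(0)=0$. So there is $z^*\in(0,1/4]$ with
$|h(z^*)|\ge\delta$.

\medskip
\noindent{\em An observable event.}
There are finitely many possible genealogies, and their column
distributions are distinct. So for some $w$, a genealogy can be estimated
from $w$ independent columns with error probability at most
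$\delta/(16m)$. Put $g:=\lfloor\tau(z^*)/\tau(p)\rfloor$, and take
windows of $w$ sites starting at $1,1+g,\ldots,1+(l-1)g$. Let $E$ be the
event that the estimates from these windows are $T_1,\ldots,T_l$.

As $p\to0$, the windows become disjoint and the probability of a
recombination inside a window tends to $0$. The forests at their first
sites follow Model RM with a crossover probability that tends to $z^*$.
Hence, for all sufficiently small $p$,
\[
|\Pr\{E\mid P\}-\Pr\{E\mid Q\}|\ge\delta/2.
\]
For small $p$ we also have $\tau\le1$, and $E$ depends only on the first
$\lfloor m/\tau\rfloor$ sites, because $\tau(z^*)<1/2$. Only finitely
many triples $(P,Q,\T)$ arise, so one threshold $p_0$ serves for all.

\medskip
\noindent{\em Repetition.}
Let $\gamma:=\ln(16V/\delta)$. Take $s$ segments of
$\lfloor m/\tau\rfloor$ sites, separated by gaps of
$\lceil\gamma/\tau\rceil$ sites. Given everything before a gap, the law
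of the forest after it is within total variation distance
$V\exp(-2\gamma)\le\delta/16$ of uniform. The conditional probability
that $E$ occurs in the next segment is thus within $\delta/16$ of its
unconditional probability.

Decide between $P$ and $Q$ by comparing the frequency of $E$ with the
midpoint of its two probabilities. An error requires a martingale with
$s$ increments, each bounded by $1$, to deviate by at least $s\delta/8$
in a specified direction. By Azuma's inequality \cite{as16}, each error
probability is at most $\rho:=\exp(-s\delta^2/128)$.

Let $F$ be the set of alignments whose probability under $P$ is less than
$1/\epsilon$ times their probability under $Q$. Splitting $F$ according
to the decision of the test gives
\[
\Pr\{F\mid P\}\le\rho+\rho/\epsilon\le2\rho/\epsilon.
\]
A union bound over $Q$ proves the assertion once
$s\ge128\,\delta^{-2}\ln(2V^{3V}/\epsilon^2)$. The segments and gaps have
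genetic length at most $s(m+\gamma+1)$. For the least such $s$, this is
at most $2^{cd(n+m)}\ln(1/\epsilon)$ with an absolute constant $c$. \qed

\section{Discussion and open questions}

\noindent{\em Reconstruction from subpedigrees.}
A further suggestion in \cite[Section~6]{thatte13} is to improve the
bound on $p$ by working with small subpedigrees. The subpedigree of
$Y\subseteq X$ consists of $Y$ and its ancestors. Conjecture~2 in the
arXiv version of \cite{thatte08} concerns discrete generation pedigrees
with $n$ vertices in every generation. It asserts that they are
determined by their subpedigrees of any given order greater than
$\log n$. A simpler form of our ring disproves it.

\begin{prop}
For every even $n\ge6$ there are two nonisomorphic discrete generation
pedigrees of depth $2$, with $n$ vertices in each generation, whose
subpedigrees on $Y$ are isomorphic whenever $|Y|<n/2$.
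\end{prop}

\begin{proof}
Let $j$ range over the integers modulo $n/2$, and choose signs $b_j$.
Take founders $f_{j,\pm}$. Let $a_{j,\sigma}$ have parents $f_{j,\sigma}$
and $f_{j+1,b_j\sigma}$, and let the pair $a_{j,+},a_{j,-}$ have two
extant children. Deleting the extant vertices leaves two components if
$\prod b_j=1$ and one if $\prod b_j=-1$. So these two cases give
nonisomorphic pedigrees.

Multiplying the second index of $f_{j,\pm}$ and $a_{j,\pm}$ by a sign
$c_j$ fixes $X$ and replaces $b_j$ by $c_jb_jc_{j+1}$. For any $i$, we
can thus make $b_j=1$ for all $j\ne i$. If $|Y|<n/2$, then for some $i$
the vertices $a_{i,\pm}$ have no child in $Y$, and the subpedigree of $Y$
does not involve $b_i$.
\end{proof}

\noindent{\em Boundedly many recombinations.}
Counts of proper sequences fail to determine the distribution when each
step is one recombination. By Proposition~\ref{prop-complete}, they
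succeed when steps of all sizes are counted. Is there an absolute bound
on the size of the steps that suffices? Lemma~\ref{lem-frozen} does not
extend to steps of size two, since the second change can be made away
from the lineages.

\medskip
\noindent{\em The least depth.}
We have not optimised the constants $54$ and $96$. The construction in
Case~1 already needs exponentially many sites in $n$ at depth $27$.
Diploid pedigrees of depth $2$ are treated in \cite[Section~4]{thatte13}
by comparing a few sequences at a time. We do not know whether, for small
$p$, an exponential lower bound holds at depth $3$.

\medskip
\noindent{\em Other regimes.}
Theorem~\ref{thm-length}(b) requires $p$ to be small in terms of the
other parameters, and we have no matching upper bound for fixed $p$.
Also, the pedigrees in each of our hard pairs differ in only a few arcs.
Our lower bound therefore concerns exact reconstruction, and does not
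address the recovery of most of a pedigree.

\section*{Nomenclature}

\begin{tabular}{ll}
$n$, $d$, $2e$ & order, depth and number of arcs of a pedigree\\
$p$, $\mu$ & crossover and substitution probabilities\\
$\tau L$ & genetic length of $L$ sites\\
$T_u(G)$ & genealogy in the spanning forest $G$\\
$N(\T:P)$ & number of walks of type $\T$ in $P$\\
$M_b$ & the matching $\{(+,b),(-,-b)\}$\\
$\phi_J$ & the map that swaps the cells in $J$
\end{tabular}

\end{document}
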